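\documentclass[letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\sqn}[1]{\left\| #1 \right\|^2}
\newcommand{\Exp}[1]{\mathbb{E}\!\left[ #1 \right]}
\newcommand{\Expc}[1]{\mathbb{E}\!\left[ #1 \mid \mathcal{F}^t\right]}
\newcommand{\algno}{\textsf{Point-SAGA}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\textbf{A Pathwise Proof of the Linear Convergence\\ of the Point-SAGA Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Point-SAGA algorithm of \citet{def16} minimizes a finite sum by applying the proximity operators of randomly sampled terms. \citet{con24} proved that it converges linearly on smooth strongly convex functions, for every stepsize and every minibatch size. We give a shorter proof of their theorem, with the same Lyapunov function and the same rate. It consists of one deterministic inequality, valid for every minibatch, which is then averaged once.
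\end{abstract}

\section{Introduction}

Many tasks in learning and signal processing come down to minimizing a sum with so many terms that an iteration can access only a few of them. Variance-reduced methods such as SAGA \citep{def14} compensate for this by storing information about the other terms. A term $\phi$ may be accessed through its gradient or through its proximity operator (prox), defined by $\mathrm{prox}_{\phi}(z)\eqdef\argmin_{x}\big(\phi(x)+\frac12\|x-z\|^2\big)$; see \citet{par14}.

Let $\mathcal{X}$ be a finite-dimensional real Hilbert space, let $n\geq 1$, and write $[n]\eqdef\{1,\ldots,n\}$. The problem is to compute
\begin{equation}
x^\star\eqdef\argmin_{x\in\mathcal{X}}\ \sum_{i=1}^n f_i(x).\label{eqpb}
\end{equation}
Each $f_i:\mathcal{X}\to\mathbb{R}$ is differentiable, $f_i-\frac{\mu}{2}\|\cdot\|^2$ is convex, and $\nabla f_i$ is $L$-Lipschitz, where $0<\mu\leq L$. Thus $x^\star$ is well defined and $\sum_{i=1}^n\nabla f_i(x^\star)=0$. For all $x,h\in\mathcal{X}$,
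\begin{equation}
\frac{\mu}{2}\sqn{h}\leq f_i(x+h)-f_i(x)-\langle\nabla f_i(x),h\rangle\leq\frac{L}{2}\sqn{h}.\label{eqquad}
\end{equation}
The lower bound is the tangent inequality for $f_i-\frac{\mu}{2}\|\cdot\|^2$, and the upper bound comes from integrating $\nabla f_i$ along the segment from $x$ to $x+h$.

\citet{def16} introduced \algno with one prox per iteration. He proved linear convergence for a specific stepsize, using the Moreau decomposition and a variance lemma. \citet{con24} obtained a better rate, for all stepsizes and minibatch sizes. Their result is Theorem~\ref{th1} below, and their proof is the simplest earlier one we know of. The theorem also follows from the longer analysis of a more general method by \citet[Theorem~3.1]{con25}. Related analyses treat saddle-point problems \citep{luo19}, a modified algorithm \citep{zho20}, and monotone inclusions under a similarity assumption \citep{sad24}.

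The proof of \citet{con24} derives three relations between conditional expectations, their equations (11)--(13). One bounds the inputs of the proxs by a variance decomposition, one bounds the new iterate, and one relates the sampled gradient estimates to the whole table. These are recombined into a contraction, and a supermartingale convergence theorem gives almost sure convergence.

We work instead with the \emph{increment} of the Lyapunov function, for a fixed minibatch. The unsampled estimates cancel, and expanding one square bounds the increment by nonpositive terms plus an error that is affine in the sampled estimates. This error has mean zero because the sampling is uniform. So a single expectation is taken, with no separate variance bound, no recursion for the table, and no recombination. Almost sure convergence follows by summing a geometric series, a standard substitute for the supermartingale theorem.

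The Lyapunov function is that of \citet{con24}, and we use the same two classical inequalities as they do: convexity of the squared norm, and Proposition~\ref{prop2}. They quote the latter from a textbook; we include a proof, so that everything is derived from \eqref{eqquad}. Tracking the squared errors of both the output of a prox and the associated gradient is an older idea; see \citet{mah95} for the deterministic setting.

\section{The \algno algorithm}

Algorithm~\ref{alg1} is the minibatch method of \citet{con24}; the method of \citet{def16} is the case $s=1$. It stores an estimate $x^t$ of $x^\star$ and a table of estimates $g_i^t$ of the gradients $\nabla f_i(x^\star)$.

\begin{algorithm}[t]
\caption{\algno with minibatches}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x^0,g_1^0,\ldots,g_n^0\in\mathcal{X}$, $\gamma>0$, $s\in[n]$
\STATE $g^0\eqdef\frac1n\sum_{i=1}^n g_i^0$
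\FOR{$t=0,1,\ldots$}
\STATE draw $\Omega^t$ uniformly among the $s$-element subsets of $[n]$, independently of the past
\FOR{$i\in\Omega^t$}
\STATE $z_i^t\eqdef x^t+\gamma(g_i^t-g^t)$, \quad $x_i^{t+1}\eqdef\mathrm{prox}_{\gamma f_i}(z_i^t)$, \quad $g_i^{t+1}\eqdef(z_i^t-x_i^{t+1})/\gamma$
\ENDFOR
\STATE $g_i^{t+1}\eqdef g_i^t$ for $i\notin\Omega^t$
\STATE $x^{t+1}\eqdef\frac1s\sum_{i\in\Omega^t}x_i^{t+1}$
\STATE $g^{t+1}\eqdef\frac{n-s}{n}g^t+\frac{s}{n\gamma}(x^t-x^{t+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $i\in\Omega^t$, the definition of $g_i^{t+1}$ and the optimality condition of the prox give
\begin{equation}
x_i^{t+1}+\gamma g_i^{t+1}=x^t+\gamma g_i^t-\gamma g^t
\qquad\text{and}\qquad
g_i^{t+1}=\nabla f_i(x_i^{t+1}).\label{eqstep}
\end{equation}
As \citet{con24} showed, the recursion for $g^t$ keeps track of the mean of the table.

\begin{proposition}\label{prop1}
For every $t\geq0$, $g^t=\frac1n\sum_{i=1}^n g_i^t$.
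\end{proposition}
\begin{proof}
The two sides agree at $t=0$. Summing the first identity in \eqref{eqstep} over $\Omega^t$ shows that they have the same increments:
$\frac1n\sum_{i=1}^n(g_i^{t+1}-g_i^t)=\frac{s}{n\gamma}(x^t-x^{t+1})-\frac sn g^t=g^{t+1}-g^t$.
\end{proof}

To describe the effect of one prox, define
\begin{equation*}
\alpha\eqdef\frac{2\gamma\mu L}{L+\mu},\qquad
\beta\eqdef\frac{2}{\gamma(L+\mu)},\qquad
Q(y,u)\eqdef(1+\alpha)\sqn{y}+(1+\beta)\sqn{u}.
\end{equation*}
The next statement is a rearrangement of \citet[Theorem~2.1.12]{nes04}, which is also Lemma~3.11 of \citet{bub15}. The proof is a version of the parallelogram argument found, for instance, in \citet[Lemma~2.1]{wac22}.

\begin{proposition}\label{prop2}
Let $i\in[n]$, $x,x'\in\mathcal{X}$, $y\eqdef x-x'$ and $v\eqdef\nabla f_i(x)-\nabla f_i(x')$. Then $Q(y,\gamma v)\leq\sqn{y+\gamma v}$.
\end{proposition}
\begin{proof}
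We may assume $y\neq0$. Given $w$ with $\|w\|=\|y\|$, let $p\eqdef\frac{y-w}{2}$, $q\eqdef\frac{y+w}{2}$ and $c\eqdef\frac L2\sqn{q}-\frac\mu2\sqn{p}$. By \eqref{eqquad} at $x$ and at $x'$,
\begin{equation*}
\langle\nabla f_i(x),w\rangle-c\leq f_i(x-p)-f_i(x-q)=f_i(x'+q)-f_i(x'+p)\leq\langle\nabla f_i(x'),w\rangle+c.
\end{equation*}
Hence $\langle v,w\rangle\leq2c=\frac{L+\mu}{2}\langle y,w\rangle+\frac{L-\mu}{2}\sqn{y}$. Since the direction of $w$ is arbitrary, $\big\|v-\frac{L+\mu}{2}y\big\|\leq\frac{L-\mu}{2}\|y\|$. Squaring gives $\mu L\sqn{y}+\sqn{v}\leq(L+\mu)\langle y,v\rangle$. Multiply by $\frac{2\gamma}{L+\mu}$ and add $\sqn{y}+\sqn{\gamma v}$.
\end{proof}

\section{Linear Convergence Result}

Let $\mathcal{F}^t$ be the $\sigma$-algebra generated by $\Omega^0,\ldots,\Omega^{t-1}$. Each iterate takes finitely many values, so its moments are finite.

\begin{theorem}[\citealp{con24}]\label{th1}
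Run \algno with arbitrary $\gamma>0$, $s\in[n]$ and $x^0,g_1^0,\ldots,g_n^0\in\mathcal{X}$. Define
\begin{align}
\Psi^t&\eqdef(1+\alpha)s\sqn{x^t-x^\star}+(1+\beta)\gamma^2\sum_{i=1}^n\sqn{g_i^t-\nabla f_i(x^\star)},\label{eqpsi}\\
\rho&\eqdef1-\min\left\{\frac{\alpha}{1+\alpha},\frac sn\,\frac{\beta}{1+\beta}\right\}
=\max\left\{1-\frac{1}{1+\frac{L+\mu}{2\gamma\mu L}},\ 1-\frac{1}{1+\gamma\frac{L+\mu}{2}}\,\frac sn\right\}.\label{eqrho}
\end{align}
Then, for every $t\geq0$,
\begin{equation}
\Expc{\Psi^{t+1}}\leq\rho\,\Psi^t\qquad\text{and}\qquad\Exp{\Psi^t}\leq\rho^t\,\Psi^0.\label{eqrate}
\end{equation}
With probability one, $x^t\to x^\star$ and $g_i^t\to\nabla f_i(x^\star)$ for all $i\in[n]$.
\end{theorem}

The statement printed in \citet{con24} has the exponent $k$ in place of $t$. It also displays $\widetilde\Psi^t\eqdef\Expc{\Psi^{t+1}}$ as the Lyapunov function, although its proof uses \eqref{eqpsi}. That reading is covered too, since the first inequality in \eqref{eqrate} gives $\mathbb{E}[\widetilde\Psi^t]=\Exp{\Psi^{t+1}}\leq\rho^t\,\Exp{\Psi^1}=\rho^t\,\widetilde\Psi^0$.

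Because $1/\alpha\leq1/(\gamma\mu)$ and $1/\beta\leq\gamma L$, we have $\frac{1}{1-\rho}\leq\frac{1}{\gamma\mu}+\frac{(1+\gamma L)n}{s}$. Together with $\rho^t\leq\exp(-(1-\rho)t)$, this recovers their accelerated complexity bound.

\begin{corollary}
Let $0<\epsilon<\Psi^0$. Then $\Exp{\Psi^t}\leq\epsilon$ as soon as
\begin{equation*}
t\geq\left(\frac{1}{\gamma\mu}+\frac{(1+\gamma L)n}{s}\right)\log\frac{\Psi^0}{\epsilon}.
\end{equation*}
For $\gamma=\sqrt{s/(L\mu n)}$, the factor in front of the logarithm equals $2\sqrt{Ln/(\mu s)}+n/s$.
\end{corollary}

Proposition~\ref{prop2} is itself a special case of Theorem~\ref{th1}, so every proof of the theorem must establish or quote it in some form. To see this, take $n=s=1$ and the function $f_i-\langle\nabla f_i(x'),\cdot\rangle$, whose minimizer is $x'$. Choose $\gamma=1/\sqrt{\mu L}$, so that $\alpha=\beta$, and start from $x^0=x+\gamma v$ and $g_1^0=0$. Then $x^1=x$, $g_1^1=v$, and $\Psi^1\leq\rho\Psi^0$ reads $Q(y,\gamma v)\leq\sqn{y+\gamma v}$. This is equivalent to $\mu L\sqn{y}+\sqn{v}\leq(L+\mu)\langle y,v\rangle$, hence to the proposition for every $\gamma$.

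\section{Proof of Theorem~\ref{th1}}

Fix $t\geq0$ and any outcome of $\Omega^t$. Write
\begin{equation*}
e\eqdef x^t-x^\star,\qquad u_i\eqdef\gamma\big(g_i^t-\nabla f_i(x^\star)\big),\qquad u\eqdef\gamma g^t.
\end{equation*}
By Proposition~\ref{prop1} and $\sum_{i=1}^n\nabla f_i(x^\star)=0$, the vector $u$ is the mean of $u_1,\ldots,u_n$. For $i\in\Omega^t$, the new errors $e_i^+\eqdef x_i^{t+1}-x^\star$ and $u_i^+\eqdef\gamma\big(g_i^{t+1}-\nabla f_i(x^\star)\big)$ satisfy $e_i^++u_i^+=e+u_i-u$, by \eqref{eqstep}.

The table entries outside $\Omega^t$ cancel in $\Psi^{t+1}-\Psi^t$, and $s\sqn{x^{t+1}-x^\star}\leq\sum_{i\in\Omega^t}\sqn{e_i^+}$ by convexity. Applying Proposition~\ref{prop2} at $(x_i^{t+1},x^\star)$ and then expanding the square, we get
\begin{align}
\Psi^{t+1}-\Psi^t
&\leq\sum_{i\in\Omega^t}\Big(Q(e_i^+,u_i^+)-Q(e,u_i)\Big)\notag\\
&\leq\sum_{i\in\Omega^t}\Big(\sqn{e+u_i-u}-Q(e,u_i)\Big)\notag\\
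&=\sum_{i\in\Omega^t}\Big(2\langle e-u,u_i-u\rangle-\sqn{u}-\alpha\sqn{e}-\beta\sqn{u_i}\Big).\label{eqpath}
\end{align}
The summands in \eqref{eqpath} are determined before $\Omega^t$ is drawn, so averaging over $\Omega^t$ replaces $\sum_{i\in\Omega^t}$ by $\frac sn\sum_{i=1}^n$. The inner products then add up to zero, and
\begin{equation*}
\Expc{\Psi^{t+1}}-\Psi^t\leq-\alpha s\sqn{e}-\frac sn\,\beta\sum_{i=1}^n\sqn{u_i}\leq-(1-\rho)\Psi^t,
\end{equation*}
by \eqref{eqpsi} and \eqref{eqrho}. Taking expectations and iterating proves \eqref{eqrate}.

Finally, $\Exp{\sum_{t\geq0}\Psi^t}\leq\Psi^0/(1-\rho)<\infty$. So, with probability one, the series converges and $\Psi^t\to0$; that is, $x^t\to x^\star$ and $g_i^t\to\nabla f_i(x^\star)$ for all $i\in[n]$. \qed

\end{document}
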